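# Storing bit sequences in a perceptron: Function counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A perceptron with $N$ real weights reads the last $N$ bits of a sequence and has to output the next one. We count the sequences on which this can be done without error for $P\ge N$ steps. Up to a factor $N^{o(1)}$, the logarithm of their number is $\min\{P,\,NP^{1/3},\,N^2\}$, whereas Cover's formula for fixed inputs allows only about $N\log(eP/N)$. Thus weights of unrestricted precision can store suitably encoded messages of $N^{3/2-o(1)}$ bits with redundancy $N^{o(1)}$, and the exponent $3/2$ cannot be raised. Up to a factor $N^{o(1)}$, the same expression is the worst-case number of errors of the best predictor for a sequence produced by an unknown perceptron.

## 1. Introduction

A threshold neuron which reads its own past outputs is the smallest autoregressive network. It was proposed as a model of a neuron with memory (Caianiello and de Luca 1966) and is known in statistical mechanics as the bit generator (Eisenstein *et al* 1995). Much of the work on its trajectories concerns the lengths of cycles and transients (Cosnard *et al* 1992, Schröder and Kinzel 1998, Ndoundam and Tchuente 2003).

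When the inputs of a perceptron are fixed in advance, one counting formula describes what it can store (Schläfli 1950, Cover 1965). It gives the capacity of $2N$ random patterns for $N$ weights, later recovered with replicas (Gardner 1988). It also shows that the outputs on $P\ge N$ inputs carry at most about $N\log(eP/N)$ bits, although about $N^2$ bits are needed to specify a threshold function of $N$ binary variables (Zuev 1989).

Schröder *et al* (1996) pointed out that this formula does not decide the storage problem for a time series, where every output is reused in the next $N$ inputs. Their simulations gave a capacity of $1.70N$ for a random periodic sequence and $1.82N$ for an open one. To our knowledge, no counterpart of the counting formula has been found for sequences.

The bit generator has recently returned as a model of autoregressive learning. It can simulate threshold circuits (Joshi *et al* 2025). If an adversary may keep supplying new initial states, the optimal number of prediction errors is of order $N^2$ (Doron-Arad *et al* 2026a). Closest to our work, Doron-Arad *et al* (2026b) proved that the map from the initial state to the bit produced $N^2$ or more steps later has VC dimension of order $N^2$. Their generator reads out the digits of one of its weights, using of order $N$ steps per digit. At that speed a trajectory of length $P$ reveals only of order $P/N$ bits. So at $P=N^{3/2}$, for example, these results do not decide whether feedback improves on Cover's count at all.

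Here we determine the logarithm of the number of storable sequences for all $P\ge N$, up to a factor $N^{o(1)}$. It grows almost linearly in $P$ until $P=N^{3/2}$, then like $NP^{1/3}$, and it saturates at $P=N^3$. The sequences which attain these values are specially constructed and need weights of high precision. Our results therefore do not determine the capacity for typical random sequences.

Section 2 defines the problem and states the two theorems. The upper bound is proved in Section 3. Section 4 shows how one perceptron simulates a small network with long delays, and Section 5 uses this for the lower bound. Section 6 treats prediction, and Section 7 is a summary.

## 2. Bit sequences

For bits $S_t\in\{-1,1\}$ and weights $w\in\mathbb R^N$, the field at time $t$ is
$$h_t=\sum_{j=1}^N w_jS_{t-j}.$$
The perceptron reproduces the bit $S_t$ if
$$S_th_t>0. \tag{1}$$
A string $(S_{1-N},\dots,S_P)$ is *storable* if some $w$ satisfies (1) for $t=1,\dots,P$. A periodic sequence $(S_t)_{t\in\mathbb Z}$ is storable if some $w$ satisfies (1) for all $t$. These are the open and the periodic problem of Schröder *et al* (1996).

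Let $B(P,N)$ be the number of storable strings, and let $B^\circ(P,N)$ be the number of storable sequences of period at most $P$. The least period of a storable sequence is the first time at which the window $(S_{1-N},\dots,S_0)$ recurs. Hence the sequence is determined by $(S_{1-N},\dots,S_P)$, and $B^\circ\le B$.

For comparison, $P$ fixed input vectors admit at most
$$C(P,N)=2\sum_{i=0}^{N-1}\binom{P-1}{i} \tag{2}$$
output configurations, with equality in general position (Cover 1965). For $P\ge N$ this gives $\log C\le 1+N\log(eP/N)$. All logarithms have base 2.

Define
$$\Phi(P,N)=\min\{P,\;NP^{1/3},\;N^2\}.$$

**Theorem 1.** *There is an absolute constant $C_0$ such that, for all $P\ge N\ge2$,*
$$\log B(P,N)\le\min\{2P,\;C_0NP^{1/3}\log^2N,\;N^2+N\}.$$

**Theorem 2.** *For every $\delta>0$ there is an $N_0$ such that the following holds for all $P\ge N\ge N_0$. There are a period $P_0\le P$ and a set of at least $N^{-\delta}\Phi(P,N)$ positions in $\{1,\dots,P_0\}$ such that every assignment of bits to these positions extends to a storable sequence of period $P_0$.*

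Together the theorems show that, as $N\to\infty$ and uniformly in $P\ge N$,
$$\log B(P,N)=N^{o(1)}\,\Phi(P,N),\qquad \log B^\circ(P,N)=N^{o(1)}\,\Phi(P,N). \tag{3}$$
Table 1 lists the three regimes.

**Table 1.** Stored information, up to factors $N^{o(1)}$.

| length | $\log B$ | information per step |
|---|---|---|
| $N\le P\le N^{3/2}$ | $P$ | $1$ |
| $N^{3/2}\le P\le N^3$ | $NP^{1/3}$ | $NP^{-2/3}$ |
| $P\ge N^3$ | $N^2$ | $N^2/P$ |

A random string is storable with probability $2^{-N-P}B(P,N)$, and a random classification of fixed inputs with probability at most $2^{-P}C(P,N)$. The simulations of Schröder *et al* (1996) show that sequences are the harder problem near $P=2N$. By (3), the order is reversed for $P=\lfloor N^a\rfloor$ with any fixed $a>1$ and large $N$.

## 3. Perceptron: Upper bound

The bound $\log B\le N+P\le2P$ is immediate. Next, any $w$ storing a string can be perturbed so that its field vanishes nowhere on $\{-1,1\}^N$. The string is then determined by its first $N$ bits and one of at most $C(2^N,N)\le2^{N^2}$ Boolean functions. This gives $\log B\le N^2+N$, which also proves the middle bound of Theorem 1 when $P>N^3/8$.

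From now on let $P\le N^3/8$ and put
$$L=\lceil P^{1/3}\rceil<N.$$
We shall encode every storable string in $O(NL\log^2N)$ bits.

We use a standard fact about linear inequalities. If a system in $n$ variables is solvable, and its coefficients and right-hand sides are integers of modulus at most $a$, then it has a solution
$$u/\Delta,\qquad u\in\mathbb Z^n,\quad \Delta\in\{1,2,\dots\},\quad |u_j|\le(an)^n. \tag{4}$$
This follows by applying Cramer's rule to the equations of a minimal face of the solution set. For the system $S_th_t\ge1$ it lets us take integer weights with $|w_j|\le N^N$ (compare Muroga 1971). Fix such weights. Then $1\le|h_t|\le N^{N+1}$.

Split the field into a recent and an old part,
$$h_t=c_t+\xi_t\cdot w',\qquad c_t=\sum_{j\le L}w_jS_{t-j},$$
where $\xi_t=(S_{t-j})_{L<j\le N}$ and $w'=(w_j)_{L<j\le N}$. The recent part lies in the set $\mathcal C$ of all sums $\sum_{j\le L}\pm w_j$. Let
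$$\mathcal B=\{\lfloor\log|c-c'|\rfloor:\ c,c'\in\mathcal C,\ c\ne c'\}$$
be the set of scales at which two such sums differ. The following lemma is due to Goemans (see Radzik 1992).

**Lemma 1.** $|\mathcal B|=O(L\log 2L)$.

*Proof.* Take every second element of $\mathcal B$, in decreasing order. This gives vectors $u_1,\dots,u_r\in\{0,\pm1\}^L$ with $r\ge|\mathcal B|/2$ whose scalar products with $(w_1,\dots,w_L)$ are positive and decrease at least by a factor 2 at each step. Hence the system
$$(u_i-2u_{i+1})\cdot z\ge0\quad(i<r),\qquad u_r\cdot z\ge1$$
is solvable. By (4) it has a solution with $|z_j|\le(3L)^L$. Therefore $2^{r-1}\le u_1\cdot z\le L(3L)^L$. ∎

The code starts with a *header* consisting of

1. the bits $S_{1-N},\dots,S_0$;
2. the weights $w_1,\dots,w_L$, which determine $\mathcal C$ and $\mathcal B$;
3. for each $b\in\mathcal B$ and $j>L$, the number $2^{-b-2}w_j$ modulo 1, with error at most $1/(32N)$.

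By Lemma 1 the header has $O(NL\log^2N)$ bits. With its help, the old part of a field can be described cheaply to the accuracy that matters, however small the total field is.

**Lemma 2.** *Given the header and $\xi_t$, a further $O(\log N)$ bits suffice to specify $\sigma_t=\lfloor\log|h_t|\rfloor$ and a number $z_t$ with*
$$|z_t-\xi_t\cdot w'|\le 2^{\sigma_t}/(4N).$$

*Proof.* The integer $\sigma=\sigma_t$ lies between $0$ and $(N+1)\log N$, so it costs $O(\log N)$ bits. Write $\|\cdot\|$ for the distance to the nearest integer. From the header and $\xi_t$ the decoder computes, for each $b\in\mathcal B$, a number $\psi_b$ with
$$\|\psi_b-2^{-b-2}\xi_t\cdot w'\|\le1/32.$$
Call $c\in\mathcal C$ admissible if
$$\|\psi_b+2^{-b-2}c\|\le1/16\qquad\text{for all }b\in\mathcal B\text{ with }b\ge\sigma+4.$$
The true value $c_t$ is admissible, because $2^{-b-2}|h_t|<1/32$ for these $b$.

Suppose that $c\neq c_t$ is admissible and that $b=\lfloor\log|c-c_t|\rfloor$ is at least $\sigma+4$. Since $b\in\mathcal B$, we get $\|2^{-b-2}(c-c_t)\|\le1/8$. This is impossible, as $2^{-b-2}|c-c_t|$ lies in $[1/4,1/2)$. Hence every admissible $c$ satisfies $|c-c_t|<2^{\sigma+4}$.

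The decoder takes the smallest admissible $c$. Then
$$|\xi_t\cdot w'+c|\le|h_t|+|c-c_t|<18\cdot2^\sigma.$$
Specifying $\xi_t\cdot w'+c$ to within $2^\sigma/(4N)$ is a choice among $O(N)$ values. ∎

It remains to show that Lemma 2 is needed at only $O(NL)$ times. Divide $\{1,\dots,P\}$ into $\lceil P/L\rceil$ consecutive *batches* of length at most $L$. Once the string is known up to the start of a batch, all the vectors $\xi_t$ of that batch are known. If there are at most $L$ batches, the entire string has at most $N+L^2\le2NL$ bits and we are done. So assume that there are more.

For each nonempty set $U$ of batches, consider the vectors $\xi_t/|h_t|$ at the times in these batches. Among them choose a basis of their span with maximal volume, and let $J(U)$ be the corresponding set of times. Then $|J(U)|\le N$, and Cramer's rule gives
$$\frac{\xi_t}{|h_t|}=\sum_{s\in J(U)}a_{ts}\frac{\xi_s}{|h_s|},\qquad|a_{ts}|\le1, \tag{5}$$
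for every time $t$ in a batch of $U$. Such a basis is called a barycentric spanner (Awerbuch and Kleinberg 2008).

We now use the symmetry argument of randomized linear programming (Clarkson 1995, Gärtner and Welzl 2001). Choose at random a set $U_0$ of $L$ batches and one further batch $\beta$. Given $U_0\cup\{\beta\}$, the batch $\beta$ is uniformly distributed in this set. Hence
$$J_\beta=J(U_0\cup\{\beta\})\cap\beta$$
has mean size at most $N/(L+1)$. At most $P/L$ batches lie outside $U_0$, so for some choice of $U_0$
$$\sum_{\beta\notin U_0}|J_\beta|\le\frac PL\cdot\frac N{L+1}\le NL. \tag{6}$$

Fix this $U_0$. Mark all times in its batches and all times in the sets $J_\beta$. By (6), at most $L^2+NL\le2NL$ times are marked. After the header we record

1. for each batch of $U_0$, its position, its bits and the $N$ bits preceding it;
2. for each marked time, its position and the bits of Lemma 2.

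Since $\log P\le3\log N$, these data take $O(NL\log N)$ bits.

The decoder recovers the batches from left to right. Those of $U_0$ are given. On reaching a batch $\beta\notin U_0$, it knows $\xi_s$, and hence $\sigma_s$ and $z_s$, at every marked time $s$ in $\beta$ or in a batch of $U_0$. It chooses any real vector $\hat w$ with
$$|\xi_s\cdot\hat w-z_s|\le2^{\sigma_s}/(4N)$$
at these times. Such a vector exists, since $w'$ is one. Then $|\xi_s\cdot(\hat w-w')|\le|h_s|/(2N)$ for all $s\in J(U_0\cup\{\beta\})$. By (5),
$$|\xi_t\cdot(\hat w-w')|\le|h_t|/2\qquad\text{for all }t\in\beta.$$
Therefore $S_t=\operatorname{sign}(c_t+\xi_t\cdot\hat w)$ throughout $\beta$. Here $c_t$ is computed exactly from the header and the bits already recovered. So the code determines the string, and Theorem 1 is proved.

## 4. Networks with delays

The lower bound is easier to describe with several neurons. A *network* with $q$ units and memory $n\ge1$ has states $x_a(t)\in\{0,1\}$ for $a=1,\dots,q$. The rule is that $x_a(t)=1$ exactly when
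$$\theta_a+\sum_{b=1}^q\sum_{j=0}^nJ_{ab}(j)\,x_b(t-j)>0. \tag{7}$$
The parameters are real, and $J_{ab}(0)=0$ unless $b<a$. A *run* is a solution for all $t\in\mathbb Z$.

One perceptron can play the units in turn, if they are placed at well separated positions in a frame padded with inactive bits. This idea is used by Joshi *et al* (2025) and Doron-Arad *et al* (2026b). We need a version without a bias term, whose slowdown does not depend on the memory.

**Lemma 3.** *For each $q$ there are an integer $F=O(q^7)$ and distinct offsets $o_1,\dots,o_q\in[0,F)$ with the following property. For every run of period $T$ of a network with $q$ units and memory $n$, there is a sequence of period $FT$, storable with $F(n+1)$ weights, such that $S_{Ft+o_a}=2x_a(t)-1$.*

*Proof.* We first modify the network. Append a copy of each unit, and let each unit read its own past from its copy. No unit is then coupled to itself. Append also four *clock* units, which have no couplings and positive bias, and so are always 1. There are now $Q=2q+4$ units. Lower the biases slightly so that the left side of (7) never vanishes. Rescale so that the moduli of all biases and couplings sum to less than 1.

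Put
$$o_a=a+4Q^2a^2+16Q^4a^3,\qquad F=3o_Q+1.$$
A sum of three offsets, taken modulo $F$, determines the first three power sums of the indices. It therefore determines the indices as a multiset. The same follows for sums of two offsets.

Define $X_{Ft+o_a}=x_a(t)$, and $X_m=0$ at all other times $m$. We build weights $v_j$ by adding the following contributions.

1. Put $J_{ab}(j)$ at the lag $Fj+o_a-o_b$. This lag is positive whenever $J_{ab}(j)\ne0$.
2. For each unit $a$, choose three clocks $e\ne a$. Put weight 1 at each of the three lags in $[1,F)$ congruent to $o_a-o_e$, and add $\theta_a$ at one of them.

Consider the field $\eta_m=\sum_jv_jX_{m-j}-3$.

Let $m=Ft+o_a$. A lag congruent to $o_{a'}-o_{b'}$, with $a'\ne b'$, points to a position of unit $b$ only if $o_a+o_{b'}\equiv o_{a'}+o_b$. This forces $a'=a$ and $b'=b$. The three weights 1 cancel the constant $-3$, so $\eta_m$ equals the left side of (7).

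Now let $m$ be congruent to no offset. The weight 1 belonging to the pair $(a,e)$ points to a position of unit $b$ only if $m\equiv o_a+o_b-o_e$. Here $e\ne a$ by construction, and $e\neq b$ by the assumption on $m$. If $(a',b',e')$ is another such triple, the multisets $\{a,b,e'\}$ and $\{a',b',e\}$ agree. Hence $e=e'$ and $\{a,b\}=\{a',b'\}$. So at most two of the weights 1 contribute, and $\eta_m<2+1-3=0$.

Thus $\eta_m$ is positive when $X_m=1$ and negative when $X_m=0$. To remove the constant, note that $\sum_jv_j>3Q-1>6$. Put a negative weight at the lag $o_Q+1$ so that the sum of all weights becomes 6. This lag is congruent to no difference of offsets. It therefore has no effect at the positions of units, and elsewhere it can only lower the field. For $S=2X-1$ we now have $\sum_jv_jS_{m-j}=2\eta_m$, which proves (1). ∎

## 5. Perceptron: Lower bound

As in Doron-Arad *et al* (2026b), the message is written into the digits of numbers held in the weights. The next digit of a number is the sign of that number minus the digits already read. The difficulty is the subtraction, because the recovered digits keep moving through the window and cannot all be rewritten at every step.

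We rewrite them only in blocks of geometrically increasing size, in the manner of Bentley and Saxe (1980). Each block is written in a form whose contribution to the field is the same at many different times. In addition, many numbers are read in a pipeline, and a set without three-term progressions keeps their contributions apart. Such sets were constructed by Behrend (1946), and Coppersmith and Winograd (1990) used them in a similar way to isolate products.

Throughout this section intervals consist of integers, and $[K]=\{1,\dots,K\}$.

**Lemma 4.** *Let $D\ge3$ and $\nu\ge D$ be integers, $\rho=(2\nu)^D$ and $K=\lfloor\nu^{D-2}/D\rfloor$. There are integers $0\le p(1)<\dots<p(K)<\rho$ and functions $y_c,f_c:\mathbb Z\to\mathbb Z$ for $c\in[K]$, vanishing outside $[0,\rho)$ and with $|y_c|\le2^\rho$, such that for all $a,b,c\in[K]$*
$$p(a)+p(b)=2p(c)\quad\Longrightarrow\quad a=b=c, \tag{8}$$
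$$\sum_uy_b(u)\,f_c(p(a)+u)=\delta_{bc}. \tag{9}$$

*Proof.* Identify $[0,\rho)$ with $[0,2\nu)^D$ through the digits in base $2\nu$. Adding two elements of $[0,\nu)^D$ produces no carries. The squared Euclidean norm takes at most $D\nu^2$ values on $[0,\nu)^D$, so some sphere contains $K$ points of this box. Let these be the $p(a)$. Strict convexity gives (8).

The coordinate sum takes at most $D\nu$ values on $[0,\nu)^D$. So there are distinct vectors $\mu(1),\dots,\mu(K)$ in this box with equal coordinate sums. For $u,v\in[0,2\nu)^D$ set
$$y_b(u)=\prod_{r=1}^D(-1)^{\mu_r(b)-u_r}\binom{\mu_r(b)}{u_r},\qquad f_c(v)=\prod_{r=1}^D\binom{v_r}{\mu_r(c)}.$$
Then $y_b$ is supported in $[0,\nu)^D$, and $|y_b|\le2^{D\nu}\le2^\rho$.

The sum in (9) factorizes over $r$. The factor $r$ is the finite difference of order $\mu_r(b)$ of the polynomial $\binom{x}{\mu_r(c)}$, evaluated at $x=p_r(a)$. It equals 1 if $\mu_r(b)=\mu_r(c)$, and 0 if $\mu_r(b)>\mu_r(c)$. For $b\ne c$ the second case occurs for some $r$, because the coordinate sums agree. ∎

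We apply $p$ to tuples coordinatewise, and we put $y_e(u)=\prod_ry_{e_r}(u_r)$ and $f_e(v)=\prod_rf_{e_r}(v_r)$. Then (9) holds for tuples of any common length. Empty products equal 1.

*The schedule.* Take integers $1\le R\le\rho$ and $1\le G\le2^\rho$, and put
$$A=16\rho,\qquad M=A^R,\qquad\langle z\rangle=\sum_{r=1}^Rz_rA^{R-r}\quad(z\in\mathbb Z^R).$$
Reading digits from the right shows that
$$\langle z\rangle\equiv0\pmod M\ \text{ and }\ |z_r|<A\text{ for all }r\quad\Longrightarrow\quad z=0. \tag{10}$$
We shall also use the estimate
$$\rho\sum_{r>k}A^{R-r}\le A^{R-k}/15\qquad(0\le k\le R). \tag{11}$$

The message is arranged in *rows* $I\in\mathbb Z$. Write
$$I=i+M(g+G\varphi),\qquad i\in[0,M),\quad g\in[0,G),\quad\varphi\in\mathbb Z.$$
Through its mixed-radix digits, identify $\varphi$ modulo $GK^R$ with a pair $(\gamma,\omega)\in[0,G)\times[K]^R$. The letters $i,g,\gamma,\omega$ always refer to the row $I$ under discussion.

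A *message* is an arbitrary family of bits $m(I,l)=\pm1$, with $l\in[K]^R$, which is periodic in $I$ with period $\Lambda=MG^2K^R$. It contains $G^2MK^{2R}$ free bits.

Order $[K]^R$ lexicographically, and let $\operatorname{rank}l\in[1,K^R]$ be the position of $l$. Define
$$\varepsilon(g,l)=3^{-gK^R-\operatorname{rank}l},\qquad d(i,\gamma,\omega)=\sum_{g=0}^{G-1}\sum_{l\in[K]^R}\varepsilon(g,l)\,m\big(i+M(g+G\varphi),l\big).$$
So each number $d$ holds $G$ rows of the message.

Write the time of the network as $t=G\tau+s$ with $s\in[0,G)$. We call $\tau$ the *beat* and $s$ the *slot*. One unit, the *reader*, is to produce $m(I,l)$ in slot 0 of the beat
$$\tau(I,l)=MI+(M+1)\langle p(l)\rangle.$$
By (10) this beat determines $l$, and then $I$. The run will have period
$$T=GM\Lambda=G^3M^2K^R.$$

We shall arrange that the field of the reader at time $G\tau(I,l)$ is
$$d(i,\gamma,\omega)\;-\;\sum_{s<g}\sum_{e\in[K]^R}\varepsilon(s,e)\,m\big(I-M(g-s),e\big)\;-\;\sum_{e<l}\varepsilon(g,e)\,m(I,e). \tag{12}$$
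The two sums remove exactly the terms of $d$ which precede $(g,l)$. What remains is $\varepsilon(g,l)m(I,l)$, plus terms of total modulus less than $\varepsilon(g,l)/2$. Hence the sign of (12) is $m(I,l)$.

*The field of the reader.* A *register* is an integer-valued function of time, with period $T$, held in two's complement by a group of units. Its value is a linear function of their states. The field of the reader may therefore be any real linear combination of past values of registers.

For $\lambda\ge1$ and $s\in[0,G)$, the *weight at* $(\lambda,s)$ means the coefficient with delay $G\lambda-s\ge1$. Seen from slot 0 of beat $\tau$, it multiplies the value in slot $s$ of beat $\tau-\lambda$.

We now prescribe three kinds of registers, one for each term of (12), and show afterwards that the network can compute them. All unspecified values and weights are zero, and weights assigned to the same place are added. The tuples $u$ and $v$ have entries in $[0,\rho)$. Put
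$$\sigma(I,u)=MI-(M+1)\langle u\rangle-1.$$
By (10) this beat determines $(I,u)$.

(i) The register $Z$ selects the number to be read. For each row $I$ with $i=0$, it equals $y_\omega(u)$ in slot $\gamma$ of beat $\sigma(I,u)$. For $i'\in[0,M)$, its weight at $\big(Mi'+(M+1)\langle v\rangle+1,\;s\big)$ is
$$\sum_{\omega'\in[K]^R}d(i',s,\omega')\,f_{\omega'}(v).$$
Seen from the beat $\tau(I,l)$, this weight points to the beat $\sigma(I',u)$ exactly when
$$MI+(M+1)\langle p(l)\rangle=M(I'+i')+(M+1)\langle v-u\rangle.$$
By (10) this means $v=p(l)+u$ and $I'=I-i'$. The register vanishes there unless $M$ divides $I'$. So only $i'=i$ contributes, and then $I'$ has the same pair $(\gamma,\omega)$ as $I$. By (9) the contribution to the field is
$$\sum_uy_\omega(u)\sum_{\omega'}d(i,\gamma,\omega')f_{\omega'}(p(l)+u)=d(i,\gamma,\omega).$$

(ii) The register $Y_0$ holds the earlier rows of the same number. In each slot $s<g$ of beat $\sigma(I,u)$ it equals
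$$\sum_{e\in[K]^R}m\big(I-M(g-s),e\big)\,y_e(u).$$
Its weight at $\big((M+1)\langle v\rangle+1,\;s\big)$ is $-\sum_e\varepsilon(s,e)f_e(v)$. The calculation in (i), with $i'=0$, shows that only $I'=I$ and $v=p(l)+u$ contribute. By (9) the contribution is the second term of (12).

(iii) The registers $Y_{k,c}$, for $k\in[R]$ and $c\in[K]$, hold blocks of the current row. Let $a\in[K]^{k-1}$, and let $e,u,v$ now have length $R-k$. Put
$$\Delta_k=2\rho(M+1)\sum_{r>k}A^{R-r},$$
$$\sigma_{k,c}(I,a,u)=MI+(M+1)\langle p(a),p(c),-u\rangle+\langle p(a),0,0\rangle+\Delta_k.$$
The three arguments in each bracket have lengths $k-1$, $1$ and $R-k$. By (10) this beat determines $(I,a,u)$. In its slot $g$ the register $Y_{k,c}$ equals
$$\sum_{e\in[K]^{R-k}}m\big(I,(a,c,e)\big)\,y_e(u). \tag{13}$$
For $a'\in[K]^{k-1}$, $c<c'\le K$ and every $v$, put
$$\lambda=(M+1)\langle0,p(c')-p(c),v\rangle-\langle p(a'),0,0\rangle-\Delta_k.$$
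The weight of $Y_{k,c}$ at $(\lambda,s)$ is
$$-\sum_{e\in[K]^{R-k}}\varepsilon\big(s,(a',c,e)\big)f_e(v).$$
These delays are allowed, since (11) gives
$$\lambda\ge(M+1)A^{R-k}-\tfrac1{15}M-\tfrac2{15}(M+1)A^{R-k}\ge1.$$

Seen from the beat $\tau(I,l)$, this weight points to the beat $\sigma_{k,c}(I',a,u)$ exactly when
$$MI+(M+1)\langle p(l)\rangle=MI'+(M+1)\langle p(a),p(c'),v-u\rangle+\langle p(a)-p(a'),0,0\rangle. \tag{14}$$
Reducing modulo $M$ and applying (10) gives
$$p(l)=\big(2p(a)-p(a'),\;p(c'),\;v-u\big).$$
By (8), $a=a'=(l_1,\dots,l_{k-1})$. Also $c'=l_k$ and $v=p(l_{k+1},\dots,l_R)+u$, and then (14) gives $I'=I$. Conversely, these conditions imply (14).

Thus $Y_{k,c}$ contributes nothing if $c\ge l_k$. If $c<l_k$, then by (9) it contributes
$$-\sum_e\varepsilon\big(g,(a,c,e)\big)\,m\big(I,(a,c,e)\big),\qquad a=(l_1,\dots,l_{k-1}).$$
Every tuple which precedes $l$ has this form $(a,c,e)$ for exactly one pair $(k,c)$ with $c<l_k$. Summing over $k$ and $c$ gives the third term of (12).

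So the field of the reader is (12), as required. By (11), all its delays are at most $2GM^2$.

*Computing the registers.* Threshold units can act as AND, OR and NOT gates. We use them to build a binary counter for $t$ modulo $T$, and one Boolean circuit for each register. Such a circuit receives the counter and a few values of registers, or of the reader, at fixed delays. Delay zero is allowed for inputs which come earlier in the order of the units. The reader comes first, and the counter second.

An auxiliary register $H$ takes the output of the reader, as a value $\pm1$, in slot 0 of each beat $\tau(I,l)$. It is zero in slot 0 of all other beats. In the remaining slots it repeats its previous value. Thus $H=m(I,l)$ throughout the beat $\tau(I,l)$.

We obtain (13) from $H$ by changing one coordinate at a time. At each stage a register holds an array $V(I,z)$, where $z$ has $R$ coordinates with at most $\rho$ possible values each. The entry $V(I,z)$ is held throughout the beat
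$$MI+\sum_{r=1}^Rt_r(z_r)+\Delta. \tag{15}$$
Initially the register is $H$, the array is $m$ restricted to $z_k=c$, and we have $t_r(z_r)=(M+1)p(z_r)A^{R-r}$ and $\Delta=0$. There are two kinds of stage, each using a new register.

1. For $r<k$, keep the array and replace $t_r$ by $(M+2)p(z_r)A^{R-r}$. Each new entry is the value of the previous register $p(z_r)A^{R-r}$ beats earlier.
2. For $r>k$, replace the index $e_r\in[K]$ by $u_r\in[0,\rho)$, and form the array $\sum_{e_r}y_{e_r}(u_r)V(I,\dots,e_r,\dots)$. Replace $t_r$ by $-(M+1)u_rA^{R-r}$, and increase $\Delta$ by $2\rho(M+1)A^{R-r}$. The term $e_r$ is found in the previous register $(M+1)A^{R-r}\big(2\rho-u_r-p(e_r)\big)$ beats earlier.

Each stage uses at most $2\rho$ fixed delays, all between $0$ and $M^2$ beats. At every stage, (10) shows that the beat (15) determines $(I,z)$. One subtracts $\Delta$, reduces modulo $M$ and reads the signed digits in base $A$, which gives $z$ and then $I$. So the circuit can tell from the counter which entry is due, if any, and which of its inputs it needs.

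After all stages with $r\ne k$, the array is (13) and the beat (15) is $\sigma_{k,c}(I,a,u)$. Keeping only slot $g$ of these beats gives $Y_{k,c}$.

For $Y_0$, start from the whole array $m$ and apply stages of the second kind to all $R$ coordinates. The resulting register holds $\sum_em(I,e)y_e(u)$ throughout the beat $MI-(M+1)\langle u\rangle+\Delta_0$, where $\Delta_0$ is given by the formula for $\Delta_k$. In beat $\sigma(I,u)$, the register $Y_0$ then acts as follows.

- In slot $s=g-1$, it copies this register from $M^2-\Delta_0-1$ beats earlier. This delay is positive by (11), and it points to the entry $(I-M,u)$.
- In the slots $s<g-1$, it copies itself from $M^2$ beats earlier, which is the beat $\sigma(I-M,u)$.
- In the slots $s\ge g$, it is zero.

This gives the values prescribed in (ii). Finally, $Z$ is a function of the counter alone.

All registers were defined as periodic functions of time. We have checked that they make the reader produce the message, and that they obey their circuits when it does. Together with the values of the gates, they therefore form a run of period $T$.

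There are $O(R^2K)$ registers, and their values have modulus at most $K^R2^{\rho R}$. The counter has $O(\rho\log\rho)$ bits, because $R\le\rho$ and $G\le2^\rho$. Each circuit performs polynomially many arithmetic operations, in terms of $\rho$, on such numbers, and consults the tables of $p$ and $y_c$. Hence the network has $\rho^{O(1)}$ units, with an absolute exponent, and memory $2GM^2$. Only the weights of the reader depend on the message. Lemma 3 now gives the following result.

**Lemma 5.** *There is an absolute constant $C_1\ge1$ with the following property. For $\rho,K,R,G,M$ as above, there are a period of at most $\rho^{C_1}(GM)^3$ and $G^2MK^{2R}$ positions within one period, such that every assignment of bits to these positions extends to a sequence of that period which is storable with at most $\rho^{C_1}GM^2$ weights.*

*Choice of the parameters.* We may assume $\delta<1$. Put
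$$D=\lceil12/\delta\rceil,\qquad\nu=\big\lfloor\tfrac12N^{\delta/(20C_1D)}\big\rfloor,\qquad\kappa=16\rho^{C_1}.$$
Then $A\le\kappa\le16N^{\delta/20}$. For large $N$ we have $\nu\ge D$, $K\ge A^{1-3/D}$, $\kappa^3\le N^{1/3}$ and $N\le2^\rho$.

Let $L=\kappa^{-2}\min\{P^{1/3},N\}$. Both $L$ and $N/(\kappa L)$ are at least $\kappa\ge A$. Let $M=A^R$ be the largest power of $A$ which does not exceed $\min\{L,N/(\kappa L)\}$, and let $G=\lfloor L/M\rfloor$. Then
$$1\le R\le\rho,\qquad 1\le G\le2^\rho,\qquad L/2\le GM\le L.$$

The period in Lemma 5 is at most $\kappa L^3\le P$. The number of weights is at most $\kappa LM\le N$, and any further weights are set to zero. Since $K^R\ge M^{1-3/D}$ and $M\le N$, the number of free positions is
$$G^2MK^{2R}\ \ge\ N^{-6/D}(GM)^2M\ \ge\ \frac{N^{-\delta/2}}{4\kappa}\min\Big\{L^3,\frac{NL}\kappa\Big\}\ \ge\ \frac{N^{-\delta/2}}{4\kappa^7}\,\Phi(P,N).$$
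For large $N$, independently of $P$, this is at least $N^{-\delta}\Phi(P,N)$. Theorem 2 is proved.

## 6. Prediction

Eisenstein *et al* (1995) found numerically that the stationary sequences of typical bit generators can be predicted after a short training period. Equation (3) settles the corresponding question for the worst case.

A predictor sees $S_{1-N},\dots,S_0$ and then guesses $S_1,\dots,S_P$ in turn, learning each bit after its guess. It may use random choices and unlimited computation. Let $E(P,N)$ be the smallest expected number of errors which a predictor can guarantee on every storable string.

**Corollary.** *As $N\to\infty$, uniformly in $P\ge N$,*
$$E(P,N)=N^{o(1)}\,\Phi(P,N).$$

*Proof.* For the upper bound, predict by a majority vote of the storable strings which agree with the past (Littlestone 1988). Every error at least halves their number. Hence $E\le\log B(P,N)$, and Theorem 1 applies.

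Every storable string can be continued by running its perceptron, with the weights perturbed as in Section 3. So $E$ is nondecreasing in $P$, and for the lower bound we may assume $P\le N^3$.

We first show that $E\ge(N-1)/2$. Start from $S_0=1$ and $S_t=-1$ for $t<0$, and let $S_1,\dots,S_{N-1}$ be arbitrary. For $t<N$, the input vector $x_t=(S_{t-j})_{j\le N}$ has the entry $1$ at lag $t$ and $-1$ at all larger lags. Suppose that $\sum_{t<N}a_tx_t=0$. Lag $N$ gives $\sum_t a_t=0$, and the lags $N-1,\dots,1$ then give $a_{N-1}=\dots=a_1=0$ in turn. The inputs are thus linearly independent, so every choice of the $N-1$ bits is storable. A random choice forces $(N-1)/2$ errors on average.

Now take a uniformly random storable string. Fix the random choices of an optimal predictor so that its mean number of errors is $\bar E\le E$. The initial window and the times of the errors determine the string. With $H_2$ the binary entropy, subadditivity and concavity of entropy give, for $N\ge3$,
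$$\log B(P,N)\le N+P\,H_2(\bar E/P)\le N+E\log(eP).$$
Since $N\le3E$ and $P\le N^3$, the right side is $O(E\log N)$. Theorem 2 completes the proof. ∎

For $P=\lfloor N^a\rfloor$, the best worst-case error rate $E/P$ is therefore $N^{-o(1)}$ when $1\le a\le3/2$, and $N^{1-2a/3+o(1)}$ when $3/2\le a\le3$. If the inputs are instead fixed and known in advance, the majority vote and (2) give a rate of at most $N^{1-a+o(1)}$.

## 7. Summary

We have counted the bit sequences which a perceptron with $N$ real weights can reproduce for $P\ge N$ steps. For open strings, and for sequences of period at most $P$, the logarithm of their number is $\min\{P,NP^{1/3},N^2\}$ up to a factor $N^{o(1)}$. The optimal worst-case number of prediction errors obeys the same law.

Feedback lets the perceptron choose its own inputs, and so read far more digits of its weights than fixed inputs can reveal. It can do this at almost one bit per step until the length $N^{3/2}$. High precision is essential: weights with $b$ bits each can store at most $2^{N(b+1)}$ strings.

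Two questions remain open. We do not know for which lengths a constant amount of information per step is possible, since this is hidden in the factor $N^{o(1)}$. Nor do we know whether $N^{1+o(1)}P^{1/3}$ errors can be achieved by a predictor running in polynomial time.
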